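# Spillway: Optimal Resilience to Privacy-Budget Depletion Across Untrusted Web Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In the W3C Attribution API, all web domains draw on one differential-privacy budget per device and epoch, so Sybil domains can spoil benign measurements by exhausting it. Big Bird, the budget manager in the draft standard, keeps the resulting error linear in the number $U$ of user actions that the attacker collects. We reduce this to $\tilde O(\sqrt U)$ and determine the optimal rate. Our manager, Spillway, moves overloaded device-epochs to hidden, noisier tiers instead of dropping them. It keeps Big Bird's quotas and its pure global privacy guarantee. Its error without overload can be made arbitrarily close to Big Bird's. We prove that a private on-device manager with error $O(f(U))$ exists if and only if $\sum_u \ln(2f(u))/f(u)^2<\infty$, and that Spillway attains every such $f$. Thus $\sqrt U\log U\,(\log\log U)^\alpha$ is attainable exactly when $\alpha>1/2$. Even a centralized manager incurs error $\Omega(\sqrt{U\log U})$.

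## 1 Introduction

The Attribution API lets advertisers count conversions without tracking people across sites. Browsers keep ad impressions locally and send encrypted reports to a service that releases noisy sums. Each browser accounts for its own privacy loss under individual differential privacy (IDP) [2–4].

Tholoniat et al. [1] showed that this accounting must be global across queriers, which exposes the budget to denial of service. Their manager, Big Bird, uses quotas to tie consumption to user actions. Its resilience theorem [1, Thm. 4.1] bounds the error that $U$ attacker actions inflict on a benign query by $O(U)$. This is tight for Big Bird, and we know of no stronger guarantee for this problem. A few actions on each of a million devices still erase a million contributions. Must damage be proportional to the attacker's effort?

*Contribution 1:* We prove limits that hold for every budget manager (§3). Error $\Omega(\sqrt{U\log U})$ is unavoidable. In Attribution's on-device architecture, the error curve must also pass a summability test.

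*Contribution 2:* We present Spillway, which attains every curve that passes the test, up to a constant factor (§4). If the attacker's actions per device are bounded, its error is bounded *however many devices are attacked*. Its privacy guarantee is that of [1, Thm. 4.2], including adaptive data and attribution across epochs.

| Manager, under pure global IDP | Worst-case error of a benign count |
|---|---|
| Big Bird [1] | $\Theta(U)$ |
| Spillway (Thm. 4.2) | $O(\sqrt U\log U\,(\log\log U)^\alpha)$ for any $\alpha>1/2$ |
| Any on-device manager (Thm. 3.2) | $\alpha=1/2$ is impossible |
| Any manager (Thm. 3.1) | $\Omega(\sqrt{U\log U})$ |

Under concentrated DP, we show that the optimal exponent is $1/3$. All our results are theoretical, and §4.3 discusses their constants.

## 2 Background

### 2.1 Accounting and Privacy

We use the model of [1, App. B]. A *device-epoch* $x$ holds impression and conversion events. A *report* $r$ applies an attribution function $A_r$, with values in $\mathbb R^p$, to a window of epochs on one device. Only impressions affect its value. A *query* $Q$ belongs to one querier, sums finitely many reports, and requests a noise scale $\lambda$.

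We write $m$ for the most reports that one device has in $Q$. We write $\Delta$ for the largest $L_1$ change in a report caused by emptying one epoch. Cookie Monster's accounting [2] computes a *nominal loss* $\epsilon_{r,x}\ge0$ from the request and the events of $x$. We use two facts from [1, App. B.2 and B.4].

* **(F1)** Emptying $x$ changes $A_r$ by at most $\lambda\epsilon_{r,x}$ in $L_1$, whatever the other epochs hold. If $x$ has no relevant impression, then $\epsilon_{r,x}=0$.
* **(F2)** The accounting also charges each relevant impression site, and these charges sum to at least $\epsilon_{r,x}$.

In the privacy game, events and queries are chosen adaptively from earlier outputs, and conversions are public. World 0 omits all impressions of one device-epoch, and world 1 keeps them. A system satisfies *global $\epsilon_g$-IDP* if every event about the joint output to all queriers has probabilities within a factor $e^{\epsilon_g}$ in the two worlds.

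### 2.2 Big Bird and Its Threat Model

At each device-epoch, Big Bird lets a user action activate at most $\kappa$ sites. It then atomically charges a querier budget, a conversion-site quota and the impression-site quotas. Their capacities are $\epsilon_{\rm querier}$, $\epsilon_{\rm conv}$ and $\epsilon_{\rm imp}$. We call these checks *admission*. They read and write only the state of that device-epoch. Big Bird's transaction also charges a global budget of capacity $\epsilon_g$. An epoch that fails any check is emptied for that report.

To measure error, run admission on the same events and requests with no global budget. Let $Q^\circ$ be the noiseless value of $Q$ on the admitted epochs. The *load* $L_x$ is the total nominal loss admitted at $x$ so far.

As in [1], sites, queriers and user actions are divided into benign and adversarial ones. Partners of the attacker count as adversarial, so the two sides share no quota, impression or action. Hence the attacker's requests do not affect $Q^\circ$ for a benign query, and $L_x=L_x^{\rm ben}+L_x^{\rm adv}$.

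Let $U_d$ be the number of attacker actions on device $d$, and let $U=\sum_dU_d$. Let $k^{\rm ben}$ count the device-epochs with $L_x^{\rm ben}>\epsilon_g$, which overflow even without an attack.

Big Bird's theorem bounds the error from $k$ depleted device-epochs by $m\Delta k$. When the attacker depletes them by itself, it gives $k\le U/\lceil\epsilon_g/(\kappa\epsilon_{\rm imp})\rceil$.

**Example attack.** Take the defaults of [1]: $\epsilon_g=8$, $\epsilon_{\rm querier}=\epsilon_{\rm conv}=1$ and $\epsilon_{\rm imp}=\kappa=2$. Let $\lambda=1$. Eight Sybils, each with its own sites, use one impression action and one conversion action to spend one unit on each of $k$ devices. A benign count whose value is $k$ on these devices then returns pure noise. Its expected error is at least $k=U/16$.

## 3 Contribution 1: The Limits of Resilience

### 3.1 Manager Model

A *manager* is any randomized procedure that answers queries in order. It may read all events on all devices, but not future queries. It is *on-device* if two further conditions hold:

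1. Each device computes its messages from its own events, the requests it has received, and its own coins.
2. Each answer is a randomized function of the query and the messages sent so far by the devices in its batch.

Big Bird and Spillway are on-device managers.

Fix $\lambda$ with $1/\lambda\le\min(\epsilon_g,\epsilon_{\rm querier},\epsilon_{\rm conv},\epsilon_{\rm imp})$. A *count* is a query with scale $\lambda$ and one single-epoch report per device in its batch. The report is 1 if the epoch holds a relevant impression and 0 otherwise, so $p=m=\Delta=1$.

A *curve* is a nondecreasing function $f:\{0,1,\dots\}\to[1,\infty)$. A manager is *$f$-resilient* if its answer $\hat Q$ to every benign count satisfies
$$\mathbb E|\hat Q-Q^\circ|\le f(U).$$
We require this for every fixed finite sequence of events and queries, and every division allowed by §2.2 that has $k^{\rm ben}=0$.

### 3.2 Lower Bounds

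**Theorem 3.1 (Every manager; proof in §A.2).** *If a manager satisfies global $\epsilon_g$-IDP and is $f$-resilient, then for all $U$,*
$$f(U)^2\ \ge\ \frac{U}{648\,\epsilon_g}\,\ln\frac{4f(U)}{f(0)}.$$
*In particular, $f(U)=\Omega(\sqrt{U\log U})$.*

The manager does not know which querier is benign, so it must serve each one as though the earlier ones were Sybils. Each accurate answer reveals information, and $N$ devices can release only $\epsilon_gN$ nats.

An on-device manager has a further handicap. Within one batch, a small attack looks the same as a piece of a large one. Attacks at all scales can therefore be charged to the same devices. Define
$$\Psi(f)=\sum_{u=0}^\infty\frac{\ln\big(2f(u)/f(0)\big)}{f(u)^2},\qquad\text{so that }\Psi(Cf)=\Psi(f)/C^2 .$$

**Theorem 3.2 (On-device managers; proof in §A.3).** *If an on-device manager satisfies global $\epsilon_g$-IDP and is $f$-resilient, then $\Psi(72f)\le\epsilon_g$.*

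## 4 Contribution 2: Optimal Resilience with Spillway

### 4.1 Candidate Approaches

**Tighten the quotas.** This raises the number of actions needed to deplete a device. Each depleted device is still lost, so only the slope of the linear bound changes.

**Raise the noise.** More noise makes every report cheaper. Doing so in advance penalizes workloads that are never attacked. Doing so at a device's request reveals its load, which depends on private impressions.

### 4.2 Spillway Design

**Key insight: heavy loads are rare.** Pushing a device-epoch to load $c$ costs $\Omega(c)$ actions, so only $O(U/c)$ device-epochs get there. Those below load $c$ can all be served with noise of roughly $c$. Balancing $U/c$ against $c$ gives $\sqrt U$. Spillway offers all values of $c$ at once, so nobody needs to know $U$.

**Schedules.** A schedule consists of capacities $0<c_0\le c_1\le\cdots$, weights $w_\ell>0$ for $\ell\ge0$, and thresholds $t_\ell\ge0$ for $\ell\ge1$. It is *valid* if
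$$\frac{c_0}{w_0}+\sum_{\ell\ge1}\frac{c_\ell+c_{\ell-1}}{w_\ell}\le\epsilon_g
\qquad\text{and}\qquad
\nu:=w_0+\sum_{\ell\ge1}w_\ell e^{-t_\ell}<\infty. \tag{1}$$

**Algorithm 1 (Spillway).**

1. *Admission.* For each device-epoch $x$ in the window of report $r$, the device runs admission. If $x$ is admitted, it adds $\epsilon_{r,x}$ to $L_x$. It then gives $(r,x)$ the *tier* $\min\{\ell:L_x\le c_\ell\}$, or $\infty$ if there is no such $\ell$.
2. *Reporting.* Let $a_{r,\ell}$ be the value of $A_r$ on the admitted epochs of tier at most $\ell$, with all other epochs emptied. The device encrypts and sends the *slots*
$$(a_{r,0},\ a_{r,1}-a_{r,0},\ a_{r,2}-a_{r,1},\ \dots).$$
3. *Aggregation.* The service sums slot $\ell$ over the batch to get $S_\ell$. It releases $Y_\ell=S_\ell+X_\ell$, where all coordinates of the $X_\ell$ are independent and $X_{\ell,i}\sim\mathrm{Lap}(\lambda w_\ell)$.
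4. *Decoding.* Put $\tau_\ell=\lambda w_\ell t_\ell$, and let $\sigma_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$ act coordinatewise. The answer is
$$\hat Q=Y_0+\sum_{\ell\ge1}\sigma_{\tau_\ell}(Y_\ell).$$

The differences in step 2 handle attribution across epochs. Suppose a whole report were placed in the highest tier of its epochs. An overloaded epoch could then pull another epoch's contribution out of slot 0, where the noise is too small to hide the change. With differences, an epoch of tier $\ell$ affects only slots $\ell$ and above.

**Default schedule.** For $\eta\in(0,1]$, set $c_\ell=2^\ell\epsilon_g$ and $w_0=1+\eta$. For $\ell\ge1$, set
$$w_\ell=\frac{3(1+\eta)}{2\eta}\,2^\ell\,\ell(\ell+1),\qquad t_\ell=2\ln w_\ell .$$
Since $\sum_{\ell\ge1}\frac1{\ell(\ell+1)}=1$, the first sum in (1) equals $\frac{\epsilon_g}{1+\eta}+\frac{\eta\epsilon_g}{1+\eta}=\epsilon_g$. Also, $\nu=1+\eta+\sum_{\ell\ge1}1/w_\ell\le1+4\eta/3$.

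**Example execution.** In the attack of §2.2, the benign report brings each load to 9, which is tier 1. With $\eta=1/4$ we have $w_1=30$. Lemma B.2 bounds the expected error by $4/3+120\ln30<410$ for every $k$. For $k=10^6$, Big Bird's error is at least $10^6$.

### 4.3 Resilience Guarantee

**Theorem 4.1 (Square-root resilience; proof in §B.2).** *Run Spillway with the default schedule on any adaptive workload. Let $Q$ be a benign query, and put*
$$z=\frac{m\Delta}{p\lambda}\cdot\frac{\kappa\epsilon_{\rm imp}}{\epsilon_g}\,U,\qquad y=\frac{\kappa\epsilon_{\rm conv}}{\epsilon_g}\max_dU_d .$$
*Conditionally on everything that precedes the noise of $Q$,*
$$\mathbb E\|\hat Q-Q^\circ\|_1\le(1+\tfrac43\eta)\,p\lambda+m\Delta k^{\rm ben}+B,$$
*where $B$ satisfies all three bounds:*

*(i) $B\le m\Delta k$, where $k$ counts the device-epochs with $L_x^{\rm ben}\le\epsilon_g<L_x$;*

*(ii) $B=O_\eta\big(p\lambda\,(1+\sqrt z\,\log^{3/2}(2+z))\big)$;*

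*(iii) $B=O_\eta\big(p\lambda\,(1+y)\log^3(2+y)\big)$.*

Big Bird's own noise has expected norm $p\lambda$, and $B$ is the attacker's share of the error. Part (i) retains the $m\Delta k$ bound of [1] and vanishes without an attack. Part (ii) replaces linear growth in $U$ by square-root growth. Part (iii) does not depend on the number of attacked devices. None of them restricts benign traffic.

Tuning the schedule gives the converse of Theorem 3.2.

**Theorem 4.2 (Every feasible curve; proof in §B.3).** *Let $f$ be a curve with $f(0)\ge\lambda$ and $\Psi(f)\le\epsilon_g$. Some valid schedule makes Spillway $Cf$-resilient, where $C=108+540\,\kappa\epsilon_{\rm imp}\lambda$.*

**Limitations.** An implementation keeps finitely many slots, $0,\dots,\ell_{\max}$, which multiplies the report length by $\ell_{\max}+1$. Privacy is unaffected, and the error bounds hold while loads stay at most $c_{\ell_{\max}}$. The constants favor large batches: in the example, $\tau_1\approx204$, so a few dozen overloaded devices are effectively still dropped. Like [1], we do not address poisoning or attacks by a site's own partners.

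### 4.4 Privacy Guarantee

**Theorem 4.3 (Global IDP; proof in §B.1).** *With any valid schedule, Spillway satisfies global $\epsilon_g$-IDP, even when every $Y_\ell$ is released.*

Theorems 3.2, 4.2 and 4.3, with the scaling of $\Psi$, give our characterization.

**Corollary 4.4.** *Fix the configuration and a curve $f$. An on-device manager with global $\epsilon_g$-IDP that is $O(f)$-resilient exists if and only if*
$$\sum_{u\ge0}\frac{\ln(2f(u))}{f(u)^2}<\infty .$$

For $f(u)\asymp\sqrt u\log u\,(\log\log u)^\alpha$, the terms have order $1/(u\log u\,(\log\log u)^{2\alpha})$. The series converges exactly when $\alpha>1/2$.

### 4.5 Concentrated DP

A system satisfies *global $\rho$-zCDP* [6] if the two worlds of §2.1 have Rényi divergence at most $\rho\alpha$, in both directions, at every order $\alpha>1$. In this subsection, $\epsilon_g$ is only the bound on benign load in the definition of resilience.

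**Theorem 4.5 (Cube-root resilience; proof in §B.4).** *Fix $\rho>0$ and the configuration. A Gaussian version of Spillway satisfies global $\rho$-zCDP and is $f$-resilient with $f(U)=O(U^{1/3}\log U)$. Every $f$-resilient manager with global $\rho$-zCDP has $f(U)=\Omega((U\log U)^{1/3})$.*

## 5 Additional Related Work

**Budget management.** The model, the quotas and Lemma B.1 come from Big Bird [1]. Privacy filters [5] and their individual versions [3, 4] stop using data whose budget is spent. Regehr et al. [7] tighten filter accounting, which postpones exhaustion. Liu et al. [8] develop threshold queries with individual accounting, motivated by monitoring the bias that exhaustion causes in Attribution. Our aim is to shrink that bias under attack.

**Geometric partitioning.** Splitting data into geometric ranges, noising each and discarding the light ones is an established technique. Dong et al. [9] use it for one-round summation, and Chen et al. [10] and Dong and Ge [11] use it for records with different privacy budgets. Dong, Luo and Yi [12] combine doubling contribution bounds with a summable budget in streams. These are the closest algorithmic precedents. Our tiers follow a secret load that an adversary drives adaptively, and one nonlinear report can span several tiers. We borrow telescoping from multilevel Monte Carlo [13] and soft thresholding from Donoho and Johnstone [14].

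**Lower bounds.** We use packing [15] in its mutual-information form [16]. Alon et al. [17] used Ramsey's theorem to homogenize private learners. Testing a triangular pattern against the Hilbert matrix goes back to Kwapień and Pełczyński [18].

## 6 Conclusions

Linear damage from depletion attacks is avoidable under pure global IDP. Serving overloaded device-epochs in hidden tiers gives square-root damage, and one series decides which error curves an on-device manager can attain. We leave open whether a centralized manager can reach $O(\sqrt{U\log U})$, and how best to tune schedules on production traffic.

## A The Limits of Resilience (§3 Proofs)

### A.1 A Packing Lemma

We use two classical results. *Ramsey's theorem* says that for all $r,c,n$ there is a $T$ such that every $c$-coloring of the $r$-subsets of $[T]$ is constant on the $r$-subsets of some $n$-element set. *Hilbert's inequality* [19] says that real vectors $x,y$ satisfy
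$$\Big|\sum_{a\ne b}\frac{x_ay_b}{b-a}\Big|\le\pi\|x\|_2\|y\|_2 .$$

**Lemma A.1.** *Consider an $f$-resilient manager with global $\epsilon_g$-IDP, and sets of devices $G_1,\dots,G_J\subseteq[N]$. Put $U_j=2\sum_{i<j}|G_i|$, or $U_j=2\sum_{i<j}|G_i\cap G_j|$ if the manager is on-device. If $f(U_j)\le|G_j|/8$ for all $j$, then*
$$\sum_{j=1}^J\ln\frac{|G_j|}{2f(0)}\le4\epsilon_gN .$$

*Proof.* We use one epoch and $J$ queriers. Each has its own conversion site, its own impression site and $T$ campaigns, with $T$ chosen below. On each device of $G_j$, one action at the conversion site of $j$ creates $T$ conversions. In round $t\in[T]$, each querier $j$ asks for the count $Q_{j,t}$ of devices in $G_j$ that saw its campaign $t$.

The database $D_\emptyset$ has no impressions. For $\theta=\{\theta_1<\dots<\theta_J\}\subseteq[T]$, the database $D_\theta$ adds, for each $j$ and each device of $G_j$, one action that saves an impression of campaign $\theta_j$ of querier $j$. No querier budget or quota is charged more than $1/\lambda$. Hence $Q^\circ_{j,t}=|G_j|\,\mathbf 1[t=\theta_j]$ on $D_\theta$.

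Let $\Phi_{j,t}=\mathbf 1[\hat Q_{j,t}>|G_j|/2]$. Write $P_\theta$ and $P_\emptyset$ for the laws of the array $\Phi$. Removing impressions one device at a time gives
$$P_\theta\le R\,P_\emptyset,\qquad R=e^{\epsilon_gN}. \tag{2}$$

*Step 1: what resilience forces.* Put $\beta_j=2f(0)/|G_j|\le1/4$. We claim that
$$P_\theta[\Phi_{j,\theta_j}=1]\ge\tfrac34,\qquad P_\theta[\Phi_{j,t}=1]\le\beta_j\quad\text{for }t<\theta_1. \tag{3}$$
Stopping the execution after a query does not change the law of its answer.

For the first claim, stop after $Q_{j,\theta_j}$. Declare queriers $1,\dots,j-1$ adversarial, with their sites and actions, and the rest benign. Queriers after $j$ have caused no load yet, so benign loads are at most $1/\lambda\le\epsilon_g$. If the manager is on-device, also delete all devices outside $G_j$, which again leaves the law of this answer unchanged. The attacker now has $U_j$ actions. By Markov's inequality, the failure probability is at most $2f(U_j)/|G_j|\le1/4$.

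For the second claim, stop after $Q_{j,t}$. All loads are zero, so we may declare everyone benign. Then $U=0$, and Markov's inequality gives $\beta_j$.

*Step 2: false alarms stay rare after the attack begins.* Fix $\delta>0$ and an integer $n\ge3$. For $s=\{s_0<\dots<s_J\}\subseteq[T]$, $0\le i\le J$ and $j\in[J]$, let
$$q_{ij}(s)=P_{s\setminus\{s_i\}}[\Phi_{j,s_i}=1].$$
Color $s$ by the array $(\lfloor q_{ij}(s)/\delta\rfloor)_{i,j}$. The number of colors depends only on $J$ and $\delta$. For large $T$, Ramsey's theorem therefore gives a set $H$ of size $n(J+1)$ and numbers $q_{ij}$ with the following property. If $\theta\subseteq H$, $t\in H\setminus\theta$, and exactly $i$ elements of $\theta$ precede $t$, then
$$\big|P_\theta[\Phi_{j,t}=1]-q_{ij}\big|\le\delta .$$
By (3), $q_{0j}\le\beta_j+\delta$.

Fix $i,j\in[J]$, and choose elements of $H$ in the order
$$\theta_1<\dots<\theta_{i-1}<v_1<\dots<v_n<\theta_{i+1}<\dots<\theta_J .$$
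Let $Z_a$ be the density of $P_\theta$ with respect to $P_\emptyset$ when $\theta_i=v_a$. By (2), $\mathbb E_\emptyset Z_a^2\le R^2$. The number $K_{ab}=\mathbb E_\emptyset[Z_a\Phi_{j,v_b}]$ is within $\delta$ of $q_{ij}$ if $b>a$, and within $\delta$ of $q_{i-1,j}$ if $b<a$. Applying Hilbert's inequality inside the expectation, and then Cauchy–Schwarz, gives
$$(q_{ij}-q_{i-1,j}-2\delta)\sum_{a<b}\frac1{b-a}\ \le\ \sum_{a\ne b}\frac{K_{ab}}{b-a}\ \le\ \pi Rn .$$
Since $\sum_{a<b}1/(b-a)\ge n(\ln n-1)$, we get $q_{ij}-q_{i-1,j}\le2\delta+\pi R/(\ln n-1)$. Summing over $i$ shows that, for all $\theta\subseteq H$ and $t\in H\setminus\theta$,
$$P_\theta[\Phi_{j,t}=1]\le\beta_j+\xi,\qquad \xi:=2\delta+J\Big(2\delta+\frac{\pi R}{\ln n-1}\Big). \tag{4}$$

*Step 3: counting information.* Take consecutive blocks $H_1<\dots<H_J$ of $n$ elements of $H$. Draw the $\theta_j\in H_j$ uniformly and independently. By independence and (2),
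$$\sum_jI(\theta_j;\Phi)\le I(\theta;\Phi)\le\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_\emptyset)\le\epsilon_gN. \tag{5}$$

The event $\{\Phi_{j,\theta_j}=1\}$ has probability at least $3/4$ under the joint law of $(\theta_j,\Phi)$. An independent copy of $\theta_j$ either equals $\theta_j$ or lies in $H\setminus\theta$. So by (4), the event has probability at most $1/n+\beta_j+\xi$ under the product of the marginals. Binary relative entropy satisfies $\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2$, and data processing gives
$$I(\theta_j;\Phi)\ge\tfrac34\ln\frac1{\beta_j+\xi+1/n}-\ln2 .$$
Insert this in (5), and let $\delta\to0$ and $n\to\infty$. Since $\beta_j\le1/4$, we have $\frac34\ln\frac1{\beta_j}-\ln2\ge\frac14\ln\frac1{\beta_j}$. The lemma follows. ∎

### A.2 Proof of Theorem 3.1

Take $N=\lceil8f(U)\rceil\le9f(U)$, $J=\lfloor U/(2N)\rfloor+1$, and $G_j=[N]$ for all $j$. Then $U_j\le U$, so Lemma A.1 applies. As $J\ge U/(2N)$,
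$$U\ln\frac{4f(U)}{f(0)}\le8\epsilon_gN^2\le648\,\epsilon_gf(U)^2 .$$
The logarithm is at least $\ln4$, so $f(U)=\Omega(\sqrt U)$. Substituting this back gives $f(U)=\Omega(\sqrt{U\log U})$. ∎

**Remark.** The logarithmic factors in our lower bounds use extremely long streams of zero-loss queries. The bound $\Omega(\sqrt{U/\epsilon_g})$ does not. With $N=\lceil32f(U)\rceil$, declaring all other queriers adversarial bounds each false-alarm probability by $1/16$. Step 3 then applies directly with $n=16$ and $T=16J$.

### A.3 Proof of Theorem 3.2

For $\ell\ge1$, let $u_\ell=\#\{u\ge0:f(u)\le2^\ell f(0)\}$. Thus $f(u)\le2^\ell f(0)$ exactly when $u<u_\ell$. Let $\ell(u)$ be the least such $\ell\ge1$, and put $\Lambda=\sum_{\ell\ge1}(\ell+1)u_\ell4^{-\ell}$.

**Lemma A.2.** $\dfrac{f(0)^2\Psi(f)}{4\ln2}\le\Lambda\le5f(0)^2\Psi(f)$.

*Proof.* We have $\Lambda=\sum_u\sum_{\ell\ge\ell(u)}(\ell+1)4^{-\ell}$. Fix $u$ and put $\phi=f(u)/f(0)$, so that $\phi\le2^{\ell(u)}\le2\phi$. The first term of the inner sum lies between $\log_2(2\phi)/(4\phi^2)$ and $2\log_2(2\phi)/\phi^2$. Successive terms have ratio at most $3/8$, so the inner sum is at most $8/5$ times its first term. Finally, $16/(5\ln2)<5$. ∎

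*Proof of Theorem 3.2.* By Theorem 3.1, $f$ is unbounded, so every $u_\ell$ is finite. Put
$$g_0=\lceil8f(0)\rceil,\qquad g_\ell=2^\ell g_0,\qquad M_0=0,\qquad M_\ell=\max_{1\le i\le\ell}\lceil u_i/(2g_i)\rceil .$$
Fix $h\ge1$ and take $N=g_h$. For $\ell=1,\dots,h$ in turn, partition $[N]$ into groups of size $g_\ell$, and append each group $M_\ell-M_{\ell-1}$ times to the list $G_1,G_2,\dots$.

Suppose $G_j$ is appended at level $\ell$. Then $M_\ell>M_{\ell-1}$, so $M_\ell=\lceil u_\ell/(2g_\ell)\rceil$. Each device of $G_j$ lies in at most $M_\ell-1$ earlier sets. Hence $U_j\le2g_\ell(M_\ell-1)<u_\ell$, and $f(U_j)\le2^\ell f(0)\le g_\ell/8$.

Apply Lemma A.1, using $g_\ell/(2f(0))\ge2^{\ell+2}$:
$$\sum_{\ell=1}^h(M_\ell-M_{\ell-1})\frac{\ell+2}{2^\ell}\le\frac{4\epsilon_gg_0}{\ln2}.$$
By summation by parts, the left side is at least
$$\sum_{\ell=1}^hM_\ell\frac{\ell+1}{2^{\ell+1}}\ \ge\ \frac1{4g_0}\sum_{\ell=1}^h(\ell+1)u_\ell4^{-\ell}.$$
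Let $h\to\infty$ and use $g_0\le9f(0)$. This gives $\Lambda\le1296\,\epsilon_gf(0)^2/\ln2$. By Lemma A.2, $\Psi(f)\le5184\,\epsilon_g=72^2\epsilon_g$. ∎

## B Optimal Resilience with Spillway (§4 Proofs)

### B.1 Global Privacy

*Proof of Theorem 4.3.* Let $x$ be the challenge device-epoch. Fix the report identifiers and the coins of the data generator and the queriers. Index the queries by $s$, and fix a transcript.

The outputs before query $s$ determine the events and requests up to and including that query. These agree in the two worlds, except for the impressions of $x$. At any other device-epoch, admission, load and tier depend only on its own events and the requests. So they agree as well.

In world 0, including $x$ in a report has the same effect as emptying it. A report can therefore differ between the worlds only if it is admitted at $x$ in world 1. For such a report $r$, let $\epsilon_r$ and $\ell_r$ be its nominal loss and tier at $x$ in world 1. Both are determined by the earlier outputs. If $r$ belongs to query $s$, then (F1) gives
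$$\|a^{(1)}_{r,\ell}-a^{(0)}_{r,\ell}\|_1\le\lambda_s\,\epsilon_r\,\mathbf 1[\ell_r\le\ell].$$
Let $b_{s,\ell}$ be the sum of $\epsilon_r\mathbf 1[\ell_r\le\ell]$ over these reports of query $s$, with $b_{s,-1}=0$. Then
$$\|S^{(1)}_{s,\ell}-S^{(0)}_{s,\ell}\|_1\le\lambda_s(b_{s,\ell}+b_{s,\ell-1}),\qquad\sum_sb_{s,\ell}\le c_\ell. \tag{6}$$
The second inequality holds because the sum is at most the load of $x$ just after its last report of tier at most $\ell$.

Only finitely many slots of a query are nonzero. The two conditional laws of its output are thus product measures that differ in finitely many Laplace factors. Their log density ratio is at most $\sum_\ell(b_{s,\ell}+b_{s,\ell-1})/w_\ell$ in absolute value. The public conversions have the same conditional law in both worlds.

Summing over $s$ and applying (6) and (1) bounds the absolute log density ratio of the whole transcript by $\epsilon_g$. Decoding is post-processing. ∎

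### B.2 DoS Resilience

**Lemma B.1 (Attacker load, after [1, App. B.4]).** *For $x$ on device $d$, we have $L_x^{\rm adv}\le\kappa\epsilon_{\rm conv}U_d$. Moreover, $\sum_xL_x^{\rm adv}\le\kappa\epsilon_{\rm imp}U$.*

*Proof.* All attacker load at $x$ is charged to conversion-site quotas, and the attacker activates at most $\kappa U_d$ of them there. This proves the first bound.

Let $V_x$ be the number of attacker actions that saved impressions in $x$. They activate at most $\kappa V_x$ impression-site quotas, so (F2) gives $L_x^{\rm adv}\le\kappa\epsilon_{\rm imp}V_x$. In the model of [1], an action saves impressions in only one device-epoch. Hence $\sum_xV_x\le U$. ∎

**Lemma B.2 (Error of a valid schedule).** *Let $k_h$ count the device-epochs with $L_x>c_h$ once the reports of $Q$ have been generated. For every $h\ge0$, in expectation over the noise of $Q$,*
$$\mathbb E\|\hat Q-Q^\circ\|_1\le p\lambda\nu+m\Delta k_h+2p\sum_{\ell=1}^h\tau_\ell .$$

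*Proof.* If $|\zeta|\le\tau$, then $\sigma_\tau(s+\zeta)$ lies between $0$ and $s$, and within $2\tau$ of $s$. Also, $\sigma_\tau$ is 1-Lipschitz. Comparing any real $\zeta$ with its projection onto $[-\tau,\tau]$ gives
$$|\sigma_\tau(s+\zeta)-s|\le\min(|s|,2\tau)+(|\zeta|-\tau)_+ . \tag{7}$$

Put $S_\infty=Q^\circ-\sum_{\ell<\infty}S_\ell$. Let $n_\ell$ count the admitted pairs $(r,x)$ of $Q$ with tier $\ell$. Restoring epochs one at a time shows that $\|S_\ell\|_1\le\Delta n_\ell$ for $1\le\ell\le\infty$. A pair with tier above $h$ has $L_x>c_h$, and each $x$ is in at most $m$ pairs. Hence $\sum_{h<\ell\le\infty}\|S_\ell\|_1\le m\Delta k_h$.

Apply (7) to each coordinate, bounding the minimum by $2\tau_\ell$ for $\ell\le h$ and by $|s|$ for $\ell>h$:
$$\|\hat Q-Q^\circ\|_1\le m\Delta k_h+2p\sum_{\ell=1}^h\tau_\ell+\|X_0\|_1+\sum_{\ell\ge1}\sum_{i=1}^p(|X_{\ell,i}|-\tau_\ell)_+ . \tag{8}$$
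For $X\sim\mathrm{Lap}(b)$, we have $\mathbb E(|X|-\tau)_+=be^{-\tau/b}$. So the last two terms have total expectation $p\lambda\nu$. This also shows that the series defining $\hat Q$ converges almost surely. ∎

*Proof of Theorem 4.1.* Let $k'_h$ count the device-epochs with $L_x^{\rm ben}\le\epsilon_g$ and $L_x>2^h\epsilon_g$. Then $k_h\le k^{\rm ben}+k'_h$, so Lemma B.2 gives the stated inequality with
$$B=\min_{h\ge0}\Big(m\Delta k'_h+4p\lambda\sum_{\ell=1}^hw_\ell\ln w_\ell\Big).$$
Taking $h=0$ proves (i).

For $h\ge1$, the second term is at most $8p\lambda w_h\ln w_h=O_\eta(p\lambda2^hh^3)$. Each $x$ counted by $k'_h$ has $L_x^{\rm adv}>2^{h-1}\epsilon_g$. By Lemma B.1, $m\Delta k'_h\le p\lambda z2^{1-h}$, and $k'_h=0$ whenever $2^{h-1}\ge y$.

For (ii), take the least $h\ge1$ with $4^hh^3\ge z$. Then $z2^{-h}\le2^hh^3$, so $B=O_\eta(p\lambda2^hh^3)$. If $h=1$, we are done. Otherwise, minimality gives $4^hh^3\le32z$ and $h\le1+\log_4z$. Thus $2^hh^3\le\sqrt{32z}\,(1+\log_4z)^{3/2}$.

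For (iii), take the least $h\ge1$ with $2^{h-1}\ge y$. ∎

### B.3 Attaining Every Feasible Curve

*Proof of Theorem 4.2.* Use $u_\ell$, $\ell(u)$ and $\Lambda$ from §A.3. Each $u_\ell$ is finite because $\Psi(f)$ is. Put $a=\kappa\epsilon_{\rm imp}$ and $\gamma=12+60a\lambda$. Set $c_0=\epsilon_g$ and $w_0=2$. For $\ell\ge1$, set
$$c_\ell=c_{\ell-1}+\frac{a\,u_\ell}{2^\ell f(0)},\qquad w_\ell=\frac{\gamma\,2^\ell f(0)}{\lambda(\ell+1)},\qquad t_\ell=\ell+1 .$$

*Validity.* The identity $\sum_{\ell\ge i}(\ell+1)2^{-\ell}=(i+2)2^{1-i}$ and Lemma A.2 give
$$\sum_{\ell\ge1}c_\ell\frac{\ell+1}{2^\ell}=3\epsilon_g+\frac{2a}{f(0)}\sum_{i\ge1}\frac{(i+2)u_i}{4^i}\le3\epsilon_g+\frac{3a\Lambda}{f(0)}\le(3+15af(0))\,\epsilon_g .$$
Using $c_{\ell-1}\le c_\ell$ and $\lambda\le f(0)$, we get
$$\sum_{\ell\ge1}\frac{c_\ell+c_{\ell-1}}{w_\ell}\le\frac{(6+30a\lambda)\,\epsilon_g}{\gamma}=\frac{\epsilon_g}2 .$$
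The term $c_0/w_0$ supplies the other half. Moreover,
$$\lambda\nu\le2\lambda+\frac{\gamma f(0)}{2e}\sum_{\ell\ge1}(2/e)^\ell\le(2+0.52\gamma)f(0).$$

*Error.* Take $h=\ell(U)$, so that $U<u_h$ and $2^hf(0)\le2f(U)$. Since $k^{\rm ben}=0$, any $x$ with $L_x>c_h$ has $L_x^{\rm adv}>c_h-c_0\ge au_h/(2^hf(0))$. Lemma B.1 then gives $k_h\le2^hf(0)\le2f(U)$.

For a count, $\tau_\ell=\gamma2^\ell f(0)$, so $2\sum_{\ell\le h}\tau_\ell\le8\gamma f(U)$. By Lemma B.2, the expected error is at most
$$(4+8.52\gamma)f(U)\le9\gamma f(U)=Cf(U).\qquad∎$$

### B.4 Concentrated DP

We use two known results. First, if the conditional Rényi divergences of a given order in an adaptive interaction sum to at most $D$ along every transcript, then the two transcript laws have divergence at most $D$ at that order [4]. Second, $\rho$-zCDP implies $N^2\rho$-zCDP for groups of $N$ records [6].

*Proof of Theorem 4.5, upper bound.* Use Gaussian noise with standard deviation $\lambda w_\ell$ in Algorithm 1, where
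$$c_\ell=2^\ell\epsilon_g,\qquad w_\ell^2=\frac{2\epsilon_{\rm querier}\,c_\ell(\ell+1)(\ell+2)}{\rho},\qquad t_\ell=2\sqrt\ell .$$
The bounds (6) still hold. Also, $b_{s,\ell}\le\epsilon_{\rm querier}$, because a query is charged to one querier. The conditional divergences of order $\alpha$, in either direction, therefore sum to at most
$$\alpha\sum_{s,\ell}\frac{(b_{s,\ell}+b_{s,\ell-1})^2}{2w_\ell^2}\le\alpha\sum_{\ell\ge0}\frac{2\epsilon_{\rm querier}\,c_\ell}{w_\ell^2}=\alpha\rho .$$
This proves privacy.

Inequality (8) holds for any noise. For $\ell\ge1$, the Gaussian tail bound gives $\mathbb E(|X_{\ell,i}|-\tau_\ell)_+\le\lambda w_\ell e^{-2\ell}$, which is summable. By Lemma B.1, a benign count has expected error $O(U2^{-h}+2^{h/2}h^{3/2})$ for every $h\ge1$. The least $h$ with $2^hh\ge U^{2/3}$ makes this $O(U^{1/3}\log U)$.

*Lower bound.* Lemma A.1 uses privacy only to bound $\mathbb E_\emptyset Z_a^2$ and $\mathrm{KL}(P_\theta\|P_\emptyset)$. Group privacy bounds these by $e^{2\rho N^2}$ and $\rho N^2$. The lemma thus holds with $4\rho N^2$ on its right side. The choices in §A.2 give
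$$U\ln\frac{4f(U)}{f(0)}\le8\rho\,(9f(U))^3 ,$$
and hence $f(U)=\Omega((U\log U)^{1/3})$. ∎
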